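# Finding Prime Variables without Faithfulness: Hidden Chains and Optimal Trajectory Length

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how to find the highest derivative, or *prime variable*, of each series in a difference-based causal model. The theorem of Voortman, Dash and Druzdzel does this by searching over conditioning sets, assuming faithfulness, acyclicity and no hidden common causes. For models with positive densities, we characterize when prime variables are identifiable and find them with an essentially optimal number of independence tests. We prove by a volume argument that faithfulness is unnecessary whenever the time step is smaller than the inverse Lipschitz constant of the dynamics. We also handle arbitrarily many hidden dynamic variables, in linear systems at all but finitely many step sizes and in nonlinear systems at small steps. Finally, we determine the minimax trajectory length for stable, well-conditioned linear systems with $n$ series. It ranges from $\Theta(\log n)$ at bounded degree to $\Theta(\sqrt{n\log n})$ with no sparsity, so far fewer time steps than variables suffice.

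## 1 INTRODUCTION AND MOTIVATION

Causal discovery from time series now offers methods for contemporaneous edges [cf., Hyvärinen et al., 2010, Runge, 2020], hidden confounders [cf., Entner and Hoyer, 2010, Gerhardus and Runge, 2020] and continuous time [Manten et al., 2024]. Mechanical systems raise an earlier question. A force acts on an acceleration, while the data contain only a position. Before we can learn a graph, we must learn which derivatives are its nodes.

*Difference-Based Causal Models* (DBCMs), which go back to Iwasaki and Simon [1994], make this question precise. Voortman, Dash and Druzdzel [2010] answered it with the Difference-Based Causality Learner (DBCL). Their main theorem detects prime variables from an independence oracle. It assumes faithfulness, excludes hidden chains of derivatives, may require exponentially many tests, and gives no sample size. We know of no later work that removes these restrictions.

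This paper addresses all four. We give a necessary and sufficient condition for identification, under which $n\lceil\log_2(K+1)\rceil$ tests find all prime variables of order at most $K$ (Theorem 1). We show that the dynamics themselves enforce this condition, even with instantaneous confounding and loops (Theorem 2). We then allow hidden chains, in linear systems (Theorem 3) and nonlinear ones (Theorem 4). Finally, we give matching upper and lower bounds on the length of a single trajectory, attained by a polynomial-time algorithm that never conditions (Theorem 5).

## 2 DIFFERENCE-BASED CAUSAL MODELS

As an example, consider a unit mass with position $x$, velocity $v$ and acceleration $a$. Up to additive noise, the spring force is $F_x=-\sigma(x)$, the friction is $F_v=-cv$, and $a=F_x+F_v$. We record $x$, $F_x$ and $F_v$. The task is to discover that $x$ has order two and that both forces have order zero.

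More formally, fix a step $h>0$ and write $\Delta V^t=(V^{t+1}-V^t)/h$.

**Definition 1** (DBCM). *Each series $X_i$ has an order $k_i\ge0$. Its integral variables are $\Delta^lX_i$ for $l<k_i$, and its prime variable is $P_i=\Delta^{k_i}X_i$. The state $S^t\in\mathbb R^d$, $d=\sum_i k_i$, lists all integral variables at time $t$. The model is*

$$P^t=f(S^t,\varepsilon^t),\qquad S^{t+1}=S^t+h(JS^t+EP^t)=:G(S^t,\varepsilon^t).$$

*The $\varepsilon^t$ are i.i.d. and independent of $S^0$. The zero-one matrices $J$ and $E$ select the next difference of each integral variable.*

A series of order zero is *static*. Solving the contemporaneous equations of a model of Voortman et al. gives this form. So does solving equations with dependent noise terms, hidden static variables or uniquely solvable instantaneous loops.

We write $X^t=(X_1^t,\dots,X_n^t)$ for the recorded series. From Section 3.2 on, the model may contain any finite number of further, hidden series of any order.

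**Definition 2** (positive and linear models). *A DBCM is positive if $(S^0,P^0)$ has an almost everywhere positive density. It is linear if $P^t=FS^t+\xi^t$, where $\xi^t$ is centered with covariance $\Omega\succ0$ and $S^0$ has finite variance.*

For a linear model, with suitable matrices $H$ and $D$,

$$S^{t+1}=AS^t+hE\xi^t,\qquad X^t=HS^t+D\xi^t,\qquad A=I+h(J+EF).\tag{1}$$

Row $i$ of $(H,D)$ is $(F_i,e_i^\top)$ if $X_i$ is static. Otherwise it selects $X_i$ from the state.

### 2.1 COMPARISON WITH EARLIER APPROACHES

Theorem 1 of Voortman et al. states that, under their assumptions, $k_i$ is the least $l$ such that

$$\Delta^lX_i^0\perp\!\!\!\perp\Delta^lX_i^1\mid W\quad\text{for some set }W\text{ of variables at time }1.\tag{2}$$

Without faithfulness this can fail, even for slow dynamics.

**Example 1.** Let $0<a<1$, and take the stationary Gaussian process defined backward in time by

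$$X_1^t=X_2^{t+1}+\epsilon_1^t,\qquad X_2^t=-a^2X_1^{t+1}+2aX_2^{t+1}+\epsilon_2^t,$$

with independent standard normal noise. Let $\tilde A$ be the coefficient matrix and $\Sigma$ the stationary covariance. Forward in time, this is a positive linear DBCM with orders $(1,1)$ and $A=\Sigma\tilde A^\top\Sigma^{-1}$. Both eigenvalues of $A$ equal $a$. Yet $X_1^0\perp\!\!\!\perp X_1^1\mid X_2^1$, so (2) declares $X_1$ static.

Time-series methods that avoid faithfulness [cf., Hyvärinen et al., 2010, Peters et al., 2013] take the time stamps as a causal order between slices. Here the appropriate slices are unknown: the friction at time $t$ depends on the position recorded at time $t+1$.

In linear systems theory, the closest notion to our orders is that of Kronecker indices, which are found from ranks of covariance or data matrices [cf., Akaike, 1974, Hannan and Deistler, 1988]. Those indices describe a minimal realization of the recorded process, including whatever hidden state is needed to predict it. They do not say which states belong to a variable's own chain.

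## 3 DBCM LEARNING

### 3.1 THE ALGORITHM

In this subsection every series is recorded and has order at most a known $K$. Hidden static variables are absorbed into $f$. For $k_i\ge1$, split the state as $S^t=(Y_i^t,Z_i^t)$, where $Y_i^t=\Delta^{k_i-1}X_i^t$.

**Definition 3** (irreducibility). *A DBCM is reducible at $i$ if $k_i\ge1$ and $X^0\perp\!\!\!\perp Y_i^1\mid Z_i^1$. It is irreducible if it is reducible at no $i$.*

For $0\le l\le K$, let $\mathcal T(i,l)$ be the statement

$$X^0\perp\!\!\!\perp(X_i^{l+1},\dots,X_i^K)\ \Big|\ (X_i^1,\dots,X_i^l),\ (X_j^1,\dots,X_j^K)_{j\ne i}.$$

This statement requires no knowledge of the other orders.

**Theorem 1** (detecting prime variables). *Let $M$ be a positive DBCM.*

1. *If $M$ is not reducible at $i$, then $\mathcal T(i,l)$ holds if and only if $l\ge k_i$.*
2. *If $M$ is reducible at $i$, then $(X^t)_{t\ge1}$ is also generated by a positive, acyclic DBCM with independent noise terms, in which $X_i$ has order $k_i-1$ and all other orders are unchanged.*

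Part 1 uses the intersection property in the same way as the uniqueness proof for Markov boundaries [Pearl, 1988]. For stationary models, repeated use of Part 2 ends at an irreducible model with the same law. Thus a method that is correct on all irreducible models cannot also be correct on a stationary reducible one.

**Algorithm 1** (oracle version).
**Input:** a bound $K$ and an independence oracle.
**Output:** the orders $k_1,\dots,k_n$.

1. For each $i$, find by binary search the least $l\in\{0,\dots,K\}$ for which $\mathcal T(i,l)$ holds.
2. Return these values.

The algorithm uses at most $n\lceil\log_2(K+1)\rceil$ tests. Any deterministic method needs $n\log_2(K+1)$ yes-or-no answers in the worst case. Indeed, each of the $(K+1)^n$ order vectors occurs in an irreducible model: take $F=0$ and Gaussian noise in Theorem 2 below.

Reducibility implies $Y_i^0\perp\!\!\!\perp Y_i^1\mid Z_i^1$, because $S^0$ is a function of $(X^0,Z_i^1)$. Hence Algorithm 1 succeeds on every positive model on which criterion (2) succeeds. The next theorem shows that irreducibility needs no assumption about cancellations.

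**Theorem 2** (volume replaces faithfulness). *A positive DBCM is irreducible if there are a measurable weight $w\ge0$ and constants $0<c_1\le c_2<\infty$ such that, for every Borel set $B\subseteq\mathbb R^d$,*

$$c_1\operatorname{vol}(B)\le\int w(s)\Pr\big(G(s,\varepsilon^0)\in B\big)\,ds\le c_2\operatorname{vol}(B).\tag{3}$$

*Condition (3) holds in each of the following cases.*

1. *In some fixed norm, every map $s\mapsto Js+Ef(s,e)$ is $\lambda$-Lipschitz, and $h\lambda<1$.*
2. *$G(s,e)=g(s)+\eta(e)$, where $g$ is a $C^1$ diffeomorphism of $\mathbb R^d$.*

Case 1 allows arbitrary non-additive noise. Its threshold is sharp: the model $\Delta X=-X/h+\varepsilon$ has $h\lambda=1$ and produces white noise.

Case 2 covers all linear models with invertible $A$, including Example 1. It also covers the oscillator for every increasing $C^1$ spring law $\sigma$, provided $hc<1$.

Once the orders are known, the remaining problem is a static one.

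**Corollary 1** (learning contemporaneous structure). *Among positive irreducible DBCMs with step $h$, the law of the recorded process determines the orders and, for almost every $s$, the law of $P^t$ when $S^t$ is set to $s$. Among those of the form $P^t=BP^t+\Theta S^t+\varepsilon^t$, with $B$ acyclic and independent, centered, non-Gaussian noise terms of finite variance, it determines $B$ and $\Theta$.*

In particular, the effect of an integral variable on its own prime variable is identified without faithfulness and despite hidden static confounders.

### 3.2 IDENTIFICATION WITH HIDDEN CHAINS

With hidden chains, the recorded process need not be Markov of any finite order. For linear models we therefore use a different signature.

**Definition 4** (jump). *A vector sequence $(g(r))_{r\ge0}$ is regular if $g(r)=H'(A')^rv'$ for some matrix $H'$, invertible matrix $A'$ and vector $v'$. It has jump $\mu$ if $g(r)-\mu\mathbf 1_{r=0}$ is regular.*

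Regular sequences are closed under sums, linear maps and forward shifts. By Cayley–Hamilton, a regular sequence that vanishes for $r\ge1$ also vanishes at zero. The jump is therefore unique. It is a discrete analogue of the nugget effect in geostatistics [Matheron, 1963].

The *blanket* $N_i$ is the set of series that have an integral or prime variable with nonzero coefficient in

$$\zeta_i^t=e_i^\top\Omega^{-1}(P^t-FS^t).$$

In an acyclic model with independent noise terms, it involves only $P_i$, its parents, its children and their parents.

**Theorem 3** (hidden chains in linear systems). *Consider a linear DBCM with invertible $A$ and any hidden series. Let $X_i$ be recorded. For $l\le k_i$, the sequence $r\mapsto\operatorname{Cov}(X^r,\Delta^lX_i^0)$ has a jump $\mu_{il}\in\mathbb R^n$, and:*

1. *$\mu_{il}=0$ for $l<k_i$.*
2. *If all series in $N_i$ are recorded, then $\mu_{ik_i}\ne0$.*
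3. *Whatever is hidden, coordinate $i$ of $\mu_{ik_i}$ equals $(-h)^{k_i}\phi_i$, where*
$$\phi_i=\Omega_{ii}-hF_iA^{-1}E\Omega e_i.$$

*For every fixed $F$ and $\Omega$, both $\det A$ and $\phi_i$ are nonzero for all but at most $2d$ values of $h$.*

Outside these values, $k_i$ is the first $l$ with a nonzero jump, and it can be read from the covariances of $X_i$ alone. Neither stationarity nor a bound $K$ is required. Some exception is unavoidable, as the next example shows.

**Example 2.** Let $Z^{t+1}=Z^t/2+e^t$ be stationary, and let $Y^t=\alpha(Z^t+e^t+\tilde e^t)$. The noise is independent standard normal and $\alpha^2=2/5$. Since $e^t=\Delta Z^t+Z^t/2$ with $h=1$, the variable $Y$ is static with parents $Z$ and $\Delta Z$. Its autocovariance at lag $r\ge0$ is $\alpha^2\frac{10}{3}2^{-r}=\frac43 2^{-r}$, which is also that of $Z$. If $Z$ is hidden, $Y$ cannot be distinguished from a first-order variable.

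## 4 FINITE-SAMPLE RESULTS

We now observe a single trajectory $X^0,\dots,X^{T-1}$.

### 4.1 NONLINEAR SYSTEMS

Counting sign changes of successive differences is a classical device. It appears in the turning point test and in the higher order crossings of Kedem and Slud [1982]. We show that it detects prime variables when sampling is fast, whatever else is hidden.

Let $\Phi(\cdot\mid s)$ be the distribution function of $f_i(s,\varepsilon^0)$. Call step $t$ *abrupt* if

$$\sup_y|\Phi(y\mid S^{t+1})-\Phi(y\mid S^t)|>0.01.$$

Let $\pi$ be the probability that more than $0.01T$ of the steps $0,\dots,T-1$ are abrupt. Let $c_l$ count the sign changes in $\Delta^lX_i^0,\dots,\Delta^lX_i^{T-1-l}$, after deleting zeros.

**Theorem 4** (hidden chains in nonlinear systems). *Consider any DBCM with any hidden series, and suppose that each $\Phi(\cdot\mid s)$ is continuous. If $T\ge100(k_i+2)$, then*

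$$k_i=\min\{l\ge0:\ c_{l+1}>0.57\,T\}$$

*with probability at least $1-\pi-6e^{-T/1500}$. If $f$ is continuous in $s$, then $\pi\to0$ as $h\to0$, with $f$, $T$ and the laws of $S^0$ and $\varepsilon^0$ fixed.*

Under these continuity conditions and at a sufficiently small step, $O(K+\log(n/\delta))$ observations thus give all orders with probability $1-\delta$. No stability or mixing is required.

### 4.2 LINEAR SYSTEMS

At a fixed step, a dense system can need much more data. We take $h=1$ and fix $K\ge1$, $\kappa\ge4$ and $\rho\in[1/2,1)$. Vector norms are Euclidean and matrix norms are operator norms.

**Definition 5** (the class $\mathcal C(n,b)$). *This class consists of the stationary linear DBCMs with $n$ recorded series, and any number of hidden ones, such that:*

1. *All orders are at most $K$, and $\|A^m\|,\|(I-A)^m\|\le\kappa\rho^m$ for all $m\ge0$.*
2. *$\|F\|,\|\Omega\|,\|\Omega^{-1}\|\le\kappa$. Moreover $\xi^t=\Gamma\eta^t$, where the coordinates of the $\eta^t$ are independent and centered, with variance one and sub-Gaussian norm at most $\kappa$.*
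3. *For each recorded $i$, either $N_i$ consists of at most $b$ series, all recorded, or $|\phi_i|\ge1/\kappa$.*

Condition 1 says that the system is stable and is sampled faster than it moves. Condition 3 is automatic when $b=n$ and all series are recorded. No lower bound on edge strengths is imposed.

Let $T^*(n,b,\delta)$ be the least $T$ for which some procedure returns all $n$ orders with probability at least $1-\delta$ on every model in the class.

**Theorem 5** (optimal trajectory length). *Let $2\le b\le n$, $0<\delta\le1/4$ and $\tau=\log(n/\delta)$. Then*

$$T^*(n,b,\delta)\asymp\psi:=\tau+b\log\Big(1+\frac{\sqrt{n\tau}}{b}\Big),$$

*with constants depending only on $K,\kappa,\rho$. Algorithm 2 attains the upper bound with $O(n^2T)$ operations. The lower bound holds already for acyclic models with independent Gaussian noise, no hidden variables and orders in $\{0,1\}$.*

For fixed $\delta$, this is $\Theta(b\log n)$ when $b\le n^{0.49}$ and $\Theta(\sqrt{n\log n})$ when $b\ge\sqrt{n\log n}$. The number of hidden series does not appear. In a dense model, the conditioning sets in (2) can have order $n$ variables, so their sample partial correlations are undefined at this length.

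The algorithm uses the fact that repeated differencing damps the regular part of a covariance sequence and preserves its jump. Set

$$\gamma=\frac{1}{\kappa^2\sqrt{2(K+1)}},\qquad q=\min\{n,\lceil M_0b+b^2/\tau\rceil\},\qquad L=\lfloor T/9\rfloor.$$

The constants $m$ and $M_0$ depend only on $K,\kappa,\rho$ and are fixed in the proof.

**Algorithm 2** (sample version).
**Input:** one trajectory and the parameters above.
**Output:** the orders of the recorded series.

For each $i$, and for $l=0,\dots,K$:

1. For $j=1,2,3$, put $t_j=3L(j-1)$ and compute
$$\hat\theta_j=\frac1L\sum_{t=t_j+L}^{t_j+2L-1}(\Delta^lX_i^t)\,(-\Delta)^mX^t\in\mathbb R^n.$$
2. Let $Q$ index the $q$ largest coordinates of $\hat\theta_1$ in absolute value.
3. If $\langle(\hat\theta_2)_Q,(\hat\theta_3)_Q\rangle>\gamma^2/8$, or if $l=K$, return $l$ for series $i$ and go to the next series.

Rates of this form are known for sparse Gaussian mean detection [Collier et al., 2017] and changepoint detection [Liu et al., 2021]. The use of quadratic statistics with about $\sqrt n$ independent samples is known in regression [Dicker, 2014, Kong and Valiant, 2018]. We borrow those ideas and the standard second-moment method. The ingredients specific to DBCMs are a dimension-free lower bound on the jump and the hard instances built from Example 2.

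## 5 DISCUSSION

The main contribution of this work is to show that prime variables are determined by the dynamics, without faithfulness, and can be learned from fewer observations than there are series.

The results have different scopes. Theorems 1 and 2 are nonparametric, but they require every dynamic series to be recorded. They also assume positive densities, which Voortman et al. do not. Some non-degeneracy is needed, since a noiseless static copy of an integral variable cannot be told from the original. Theorem 4 needs a small step. Theorems 3 and 5 need linearity, and we have not optimized the dependence on $K,\kappa,\rho$. Orienting edges among prime variables still requires assumptions from static causal discovery, such as those in Corollary 1. Nonlinear systems with hidden chains at a coarse step remain open.

## APPENDIX: PROOFS

### Theorem 1 (detecting prime variables)

*Proof.* For almost every $s$, the vector $f(s,\varepsilon^0)$ has a positive density. Also, $S^{t+1}$ is a surjective linear image of $(S^t,P^t)$. By induction, $S^t$ and $(S^0,P^0,\dots,P^t)$ have positive densities. The latter vector is an invertible linear function of the values $X_j^r$ with $0\le r\le t+k_j$. Hence $(X^0,\dots,X^K)$ has a positive density.

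Its disjoint subvectors therefore satisfy the intersection property [Pearl, 1988]: $U\perp\!\!\!\perp V\mid(W,Z)$ and $U\perp\!\!\!\perp W\mid(V,Z)$ imply $U\perp\!\!\!\perp(V,W)\mid Z$.

*Part 1.* Put $\mathcal W=\{X_j^r:1\le r\le K\}$ and $\mathcal S=\{X_j^r:1\le r\le k_j\}$, with $j$ ranging over all series. The set $\mathcal S$ carries the same information as $S^1$. The vector $X^0$ is a function of $(S^0,\varepsilon^0)$, and $\mathcal W$ is a function of $S^1$ and later noise. Thus

$$X^0\perp\!\!\!\perp\mathcal W\setminus\mathcal S\mid\mathcal S.\tag{4}$$

For $l\ge k_i$, weak union turns (4) into $\mathcal T(i,l)$.

Suppose that $\mathcal T(i,l)$ holds for some $l<k_i$, and put $\mathcal Z=\mathcal S\setminus\{X_i^{k_i}\}$. Weak union gives

$$X^0\perp\!\!\!\perp X_i^{k_i}\mid\mathcal Z\cup(\mathcal W\setminus\mathcal S).$$

Intersection with (4) gives $X^0\perp\!\!\!\perp X_i^{k_i}\mid\mathcal Z$. Now $\mathcal Z$ carries the same information as $Z_i^1$, and $Y_i^1$ is a function of $\mathcal S$. So the model is reducible at $i$.

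*Part 2.* Let $R(\cdot\mid z)$ be the conditional law of $Y_i^1$ given $Z_i^1=z$. It has a positive density. The vectors $(X^0,Z_i^1)$ and $(S^0,P_{-i}^0)$ determine each other. Reducibility therefore says that the law of $Y_i^1=Y_i^0+hP_i^0$ given $(S^0,P_{-i}^0)$ is $R(\cdot\mid Z_i^1)$.

This is a property of the law of $f(s,\varepsilon^0)$ for almost every $s$. Each $S^t$ has a density, and $\varepsilon^t$ is independent of the past. Hence, for all $t\ge0$, the law of $Y_i^{t+1}$ given $(S^0,P^0,\dots,P^{t-1},P_{-i}^t)$ is $R(\cdot\mid Z_i^{t+1})$.

From time 1 on, we can thus generate the process as follows.

1. Draw $Y_i^t$ from $R(\cdot\mid Z_i^t)$.
2. Draw $P_{-i}^t$ from its original law given $S^t=(Y_i^t,Z_i^t)$.
3. Compute $Z_i^{t+1}$ by the integral equations, which use only $Z_i^t$, $Y_i^t$ and $P_{-i}^t$.

This is a positive DBCM with state $Z_i$ and prime variables $(Y_i,P_{-i})$. Drawing the prime variables successively by conditional quantiles makes it acyclic with independent noise. $\square$

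### Theorem 2 (volume replaces faithfulness)

*Proof.* Let $\nu(B)$ be the integral in (3). Suppose that the model is reducible at $i$, and let $R$ be as above. Since $S^0$ is a function of $(X^0,Z_i^1)$, we have $S^0\perp\!\!\!\perp Y_i^1\mid Z_i^1$.

Let $p_0$ be the density of $S^0$, let $B$ be the unit cube in $\mathbb R^{d-1}$, and let $I$ be a bounded interval. (If $d=1$, then $B$ is a point of measure one.) Conditional independence gives

$$\mathbb E\Big[\tfrac{w}{p_0}(S^0)\,\mathbf 1_B(Z_i^1)\,\mathbf 1_I(Y_i^1)\Big]=\mathbb E\Big[\tfrac{w}{p_0}(S^0)\,\mathbf 1_B(Z_i^1)\,R(I\mid Z_i^1)\Big].$$

Both integrands are nonnegative, so no integrability is needed. In terms of $\nu$,

$$\nu(I\times B)=\int_{\mathbb R\times B}R(I\mid z)\,d\nu(y,z).$$

By monotone convergence, we can choose $I$ with $\int_BR(I\mid z)\,dz>0$. The lower bound in (3) then makes the right side infinite, because its integrand does not depend on $y$. The upper bound makes the left side finite. This is a contradiction.

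In Case 1, the contraction principle shows that each $G(\cdot,e)$ is a bijection. It is $(1+h\lambda)$-Lipschitz, and its inverse is $(1-h\lambda)^{-1}$-Lipschitz. Taking preimages therefore changes volumes by factors bounded above and below, uniformly in $e$. Tonelli's theorem gives (3) with $w=1$.

In Case 2, take $w=|\det\nabla g|$. Change of variables and translation invariance give $\nu=\operatorname{vol}$. $\square$

### Corollary 1 (learning contemporaneous structure)

*Proof.* Given two such models with the same recorded law, choose $K$ at least as large as all their orders. By Theorem 1 the orders agree. So $(S^t,P^t)$ is the same function of the data in both models. Since $\varepsilon^t$ is independent of $S^t$, conditioning on $S^t=s$ and setting $S^t=s$ both give $P^t$ the law of $f(s,\varepsilon^t)$.

In the linear case, this determines $F=(I-B)^{-1}\Theta$ and the law of $\xi=(I-B)^{-1}\varepsilon$. For acyclic $B$ and independent non-Gaussian noise terms of finite positive variance, that law determines $B$ [Shimizu et al., 2006]. Finally, $\Theta=(I-B)F$. $\square$

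### Theorem 3 (hidden chains in linear systems)

*Proof.* Let $U=\Delta^lX_i^0$ and $\omega=\operatorname{Cov}(\xi^0,U)$. Then $\omega=0$ for $l<k_i$, and $\omega=\Omega e_i$ for $l=k_i$. In both cases $U$ is independent of $\xi^1,\xi^2,\dots$. By (1),

$$g(r):=\operatorname{Cov}(X^r,U)=HA^rv+\mu_{il}\mathbf 1_{r=0},\tag{5}$$

where

$$v=\operatorname{Cov}(S^0,U)+hA^{-1}E\omega,\qquad\mu_{il}=(D-hHA^{-1}E)\omega.$$

This proves that the jump exists, and it proves Part 1. From now on let $l=k_i$.

For Part 2, expand the differences in $\zeta_i^t$ to obtain a finite sum $\zeta_i^t=\sum_{r\ge0}a_r^\top X^{t+r}$, with each $a_r$ supported on $N_i$. Since also $\zeta_i^t=e_i^\top\Omega^{-1}\xi^t$,

$$\sum_ra_r^\top g(t+r)=\operatorname{Cov}(\zeta_i^t,U)=\mathbf 1_{t=0}\qquad(t\ge0).$$

Comparing jumps in $t$ gives

$$a_0^\top\mu_{ik_i}=1.\tag{6}$$

For Part 3, repeat the calculation of (5) with $(F_i,e_i^\top)$ in place of $(H,D)$. It shows that $r\mapsto\operatorname{Cov}(P_i^r,U)$ has jump $\phi_i$. This sequence is $\Delta^{k_i}g_i$, and each application of $\Delta$ multiplies a jump by $-1/h$. The formula follows.

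Finally, $\det A$ and $\phi_i\det A$ are polynomials in $h$ of degree at most $d$. Their values at zero are $1$ and $\Omega_{ii}>0$. Together they have at most $2d$ roots. $\square$

### Theorem 4 (hidden chains in nonlinear systems)

*Proof.* Write $k=k_i$, $\Phi_t=\Phi(\cdot\mid S^t)$ and $p_t=\Phi_t(0)$. Let $\mathcal F_t$ be generated by $S^0,\varepsilon^0,\dots,\varepsilon^{t-1}$. The variable $V_t=\Phi_t(P_i^t)$ is uniform, independent of $\mathcal F_t$, and $\mathcal F_{t+1}$-measurable. Almost surely, no $P_i^t$ or $\Delta P_i^t$ is zero.

Let $I_t$ indicate the event

$$\{V_t\le p_t,\ V_{t+1}\ge p_t-0.01\}\cup\{V_t\ge p_t,\ V_{t+1}\le p_t+0.01\}.$$

If step $t$ is not abrupt and $P_i$ changes sign there, then $I_t=1$. Moreover,

$$\mathbb E[I_t\mid\mathcal F_t]\le2p_t(1-p_t)+0.01\le0.51.$$

Let $I_t'$ indicate that $V_{t+1}$ is more than $0.01$ above both $V_t$ and $V_{t+2}$, or more than $0.01$ below both. Then

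$$\mathbb E[I_t'\mid\mathcal F_t]=\tfrac23(0.99)^3>0.646.$$

At a step that is not abrupt, $V_{t+1}>V_t+0.01$ implies $\Phi_t(P_i^{t+1})>\Phi_t(P_i^t)$, and hence $P_i^{t+1}>P_i^t$. Decreases are treated in the same way. So if $I_t'=1$ and steps $t$ and $t+1$ are not abrupt, then $\Delta P_i$ changes sign at $t$.

Both indicators are $\mathcal F_{t+3}$-measurable. Subtract their conditional means, split each sum by $t$ modulo 3, and apply the Azuma–Hoeffding inequality with deviation $0.04T/3$. Each part has at most $T/2$ terms, each with conditional range at most one. Each of the six one-sided bounds therefore fails with probability at most $e^{-T/1500}$.

If all six hold and at most $0.01T$ steps are abrupt, then

$$c_k\le0.56T,\qquad c_{k+1}\ge0.646(T-k-2)-0.04T-0.02T>0.57T.$$

Between two terms of opposite sign, some difference has the sign of the later term. Thus $c_l\le c_{l+1}+1$ for every $l$. It follows that $c_l\le c_k+k<0.57T$ for all $l\le k$, which proves the first claim.

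For the second, continuity of $f$ gives $S^t\to S^0$ almost surely as $h\to0$, for each $t\le T$. It also makes $s\mapsto\Phi(\cdot\mid s)$ weakly continuous. Weak convergence to a continuous distribution function is uniform, so the probability of any abrupt step tends to zero. $\square$

### Theorem 5 (optimal trajectory length)

*Proof of the upper bound.* Constants $C$ depend only on $K,\kappa,\rho$. Fix $i$ and $l\le k_i$.

*Step 1: a dimension-free gap.* Definition 5 gives

$$\|A^{-1}\|\le\sum_{r\ge0}\|(I-A)^r\|\le\frac{\kappa}{1-\rho},\qquad\|\operatorname{Cov}S^0\|\le\frac{\kappa^3}{1-\rho^2}.$$

Also $\|H\|\le1+\kappa$ and $\|D\|,\|E\|\le1$. So $v$ and $\mu_{il}$ in (5) have norm at most $C$. By (5) and the binomial theorem,

$$\theta:=\mathbb E\big[(\Delta^lX_i^0)(-\Delta)^mX^0\big]=\mu_{il}+H(I-A)^mv.$$

Fix $m$ so that the last term has norm at most $\gamma/8$ throughout the class.

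The coefficient vector of $\zeta_i^t$ on $(P^t,S^t)$ has norm at most $\sqrt2\kappa^2$. Each coordinate of $a_0$ is a signed sum of the at most $K+1$ coefficients belonging to one series. Hence $\|a_0\|\le1/\gamma$.

Under the first alternative in Condition 3, equation (6) gives $\|(\mu_{ik_i})_N\|\ge\gamma$ with $N=N_i$. Under the second, Theorem 3 gives the same with $N=\{i\}$. In all cases $|N|\le b$, $\|\theta\|\le C$, and

$$\|\theta\|\le\gamma/8\ \text{ if }l<k_i,\qquad\|\theta_N\|\ge7\gamma/8\ \text{ if }l=k_i.\tag{7}$$

*Step 2: separating the segments.* For segment $j$ and $t\ge t_j$, write

$$X^t=\tilde X^t+HA^{t-t_j}S^{t_j}.$$

The process $\tilde X$ uses only noise from time $t_j$ on. Compute $\tilde\theta_j$ from $\tilde X$ as $\hat\theta_j$ is computed from $X$, and write

$$\hat\theta_j=\theta+\Xi_j+R_j,\qquad\Xi_j=\tilde\theta_j-\mathbb E\tilde\theta_j.$$

Provided $L\ge\max(m,K)$, the vector $\Xi_j$ is independent of all earlier $\hat\theta_{j'}$.

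At the times used, each coordinate of $X^t-\tilde X^t$ has standard deviation at most $C\rho^L$. By stationarity $\mathbb E\hat\theta_j=\theta$, so $R_j$ is the centered version of $\hat\theta_j-\tilde\theta_j$. Cauchy–Schwarz gives

$$\mathbb E\|R_j\|\le Cn\rho^L.\tag{8}$$

*Step 3: concentration.* We use the Hanson–Wright inequality [Rudelson and Vershynin, 2013]. If $\eta$ has independent centered coordinates of sub-Gaussian norm at most $\kappa$, then for every matrix $B$ and $y>0$,

$$\Pr\Big(|\eta^\top B\eta-\mathbb E\eta^\top B\eta|>C\big(\|B\|_F\sqrt y+\|B\|y\big)\Big)\le2e^{-y}.$$

Let $\eta$ collect the noise coordinates in segment $j$, and fix a unit vector $a\in\mathbb R^n$. The $L$ values of $\Delta^l\tilde X_i^t$ and of $a^\top(-\Delta)^m\tilde X^t$ form vectors $B_1\eta$ and $B_2\eta$. Both maps are sections of convolutions whose coefficient norms sum to at most $C$. Thus $\|B_1\|,\|B_2\|\le C$. Each product $B_r^\top B_{r'}$ has rank at most $L$, and so has Frobenius norm at most $C\sqrt L$.

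The event $\mathcal E_j=\{\|B_1\eta\|^2\le CL\}$ does not depend on $a$, and it fails with probability at most $2e^{-L}$. We claim that, for all $y>0$,

$$\Pr\Big(\mathcal E_j\cap\big\{|a^\top\Xi_j|>C\sqrt{y/L}\big\}\Big)\le2e^{-y}.\tag{9}$$

For $y\le L$, apply Hanson–Wright to $B_1^\top B_2$. For $y>L$, apply it to $B_2^\top B_2$ to get $\|B_2\eta\|^2\le Cy$. On $\mathcal E_j$, Cauchy–Schwarz then gives $|a^\top\Xi_j|\le C\sqrt{y/L}+C$, which suffices.

The unit sphere in $\mathbb R^r$ has a $1/2$-net of size at most $5^r$, and there are at most $(en/q)^q$ sets of $q$ coordinates. Union bounds in (9) therefore give, for a fixed set $Q'$,

$$\|(\Xi_j)_{Q'}\|\le C\sqrt{\frac{|Q'|+y}{L}},\qquad\max_{|Q''|=q}\|(\Xi_j)_{Q''}\|\le C\sqrt{\frac{q\log(en/q)+y}{L}}.\tag{10}$$

Each bound fails within $\mathcal E_j$ with probability at most $2e^{-y}$.

*Step 4: choice of constants.* Take $y=\tau+\log(100(K+1))\le C\tau$. For $M_0\ge1$, the definition of $q$ implies

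$$\sqrt{q\tau}\le C\sqrt{M_0}\,\psi,\qquad b\log(en/q)\le4\psi\ \text{ if }q<n.\tag{11}$$

To check this, put $z=\sqrt{n\tau}/b$. If $z\le1$, then $q=n$ and $\psi\ge\sqrt{n\tau}\log2$. If $z>1$, then $\psi\ge\tau+b\log2$ and $q\tau\le(M_0+1)b\tau+b^2$. If also $q<n$, then $\log(en/q)\le1+2\log z\le4\log(1+z)$.

We choose a small constant $\epsilon\in(0,1)$, then a large $M_0$, and then require $L\ge C_0\psi$ for a large $C_0$. In particular $L\ge\max(y,m,K)$. By (8) and Markov's inequality, each $\|R_j\|\le\epsilon/\sqrt n$ except with probability $e^{-y}$. These events, the $\mathcal E_j$, and the five uses of (9) and (10) below have total failure probability at most $100e^{-y}=\delta/(n(K+1))$.

*Step 5: selection.* Let $l=k_i$ and $q<n$. Every coordinate of $\hat\theta_1$ outside $Q$ has absolute value at most $\|(\hat\theta_1)_Q\|/\sqrt q$. By (10) and $q\ge M_0b$,

$$\|\theta_{N\setminus Q}\|\le\|(\hat\theta_1-\theta)_N\|+\sqrt{\frac bq}\,\|(\hat\theta_1)_Q\|\le\frac{C}{\sqrt{M_0}}+C\sqrt{\frac{b\log(en/q)+y}{L}}+2\epsilon.$$

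By (11), our choices make this at most $3\gamma/8$. Then (7) gives $\|\theta_Q\|\ge\gamma/2$. For $q=n$, this bound is immediate.

*Step 6: the decision.* We have the identity

$$\langle(\hat\theta_2)_Q,(\hat\theta_3)_Q\rangle-\|\theta_Q\|^2=\langle\theta_Q,(\Xi_2+R_2)_Q\rangle+\langle(\hat\theta_2)_Q,(\Xi_3+R_3)_Q\rangle.$$

The set $Q$ is independent of the noise in segment 2. So (10) gives $\|(\hat\theta_2)_Q\|\le C(1+\sqrt{q/L})$. Apply (9) to each inner product, conditionally on the earlier segments. The right side has absolute value at most

$$C\Big(1+\sqrt{q/L}\Big)\Big(\sqrt{y/L}+\epsilon/\sqrt n\Big)\le C\Big(\sqrt{y/L}+\sqrt{qy}/L+\epsilon\Big)\le\gamma^2/16,$$

again by (11) and our choices.

The statistic is therefore at most $5\gamma^2/64$ when $l<k_i$, and at least $3\gamma^2/16$ when $l=k_i$. The threshold $\gamma^2/8$ separates the two. A union bound over at most $n(K+1)$ pairs $(i,l)$ proves correctness. Each pair costs $O(nT)$ operations. $\square$

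*Proof of the lower bound.*

*Step 1: the models.* In the null model, all $n$ series are independent and satisfy $X_j^{t+1}=X_j^t/2+\varepsilon_j^t$, with standard normal noise. Call $\lceil n/2\rceil$ of them *sources* and the other $n'=\lfloor n/2\rfloor\ge n/3$ *candidates*.

Put $\beta=\min(b-1,\lceil n/2\rceil)$, so that $b/2\le\beta\le b$. Choose $\beta$ disjoint groups of sources, each of size $p=\lfloor\lceil n/2\rceil/\beta\rfloor\ge n/(4\beta)$. Draw a unit vector $u$ by placing $\pm\beta^{-1/2}$ at one coordinate of each group. Signs and coordinates are uniform and independent.

In model $(i,u)$, candidate $i$ is replaced by the static variable

$$X_i^t=\alpha\big(\tfrac32u^\top X^t+u^\top\Delta X^t+\varepsilon_i^t\big)=\alpha\big(u^\top X^t+u^\top\varepsilon^t+\varepsilon_i^t\big),\qquad\alpha^2=\tfrac25.$$

All these models are acyclic with independent Gaussian noise. They have $A=I/2$, $\|F\|<2$, and blankets of size at most $\beta+1\le b$. The matrix $\Omega$ is the identity except on the span of $u$ and $e_i$, where it has trace $9/5$ and determinant $2/5$. Its eigenvalues therefore lie in $[1/4,2]$. Hence the models belong to $\mathcal C(n,b)$.

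*Step 2: likelihood ratios.* Let $\mathbf y=(X_i^t)_{0\le t<T}$ and $\mathbf z_u=(u^\top X^t)_{0\le t<T}$. By Example 2, $\mathbf y$ has the same law under $(i,u)$ as under the null. It depends on the other recorded series only through $\mathbf z_u$, because their components orthogonal to $u$ are independent of $(\mathbf y,\mathbf z_u)$. So the likelihood ratio $\Lambda_{iu}$ is the joint density of $(\mathbf y,\mathbf z_u)$ divided by the product of its marginals. This joint law does not depend on $u$.

Let $\lambda_1,\dots,\lambda_T$ be its squared canonical correlations. We have $\operatorname{Cov}\mathbf y\preceq4I$, since the autocovariances $\frac43 2^{-|r|}$ sum to 4. Also $\operatorname{Cov}(\mathbf y\mid\mathbf z_u)\succeq\alpha^2I$. Hence $\lambda_t\le0.9$.

Mehler's formula states that, for standard normal variables of correlation $r$, the ratio of the joint density to the product density is $\sum_kr^k\mathrm{He}_k(y)\mathrm{He}_k(z)$, with orthonormal Hermite polynomials. Under the null, corresponding canonical coordinates of $\mathbf z_u$ and $\mathbf z_{u'}$ form independent pairs with correlation $w=u^\top u'$. Therefore

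$$\mathbb E_0\Lambda_{iu}\Lambda_{iu'}=\prod_{t=1}^T\frac1{1-\lambda_tw}=\prod_{t=1}^T\frac{1+\lambda_tw}{1-\lambda_t^2w^2}.$$

The even part in $w$ of the numerator is at most $\cosh(Tw)$. For $|w|\le1$,

$$(1-\lambda_t^2w^2)^{-1}\le1+4.5w^2\le\cosh(3w).$$

For independent $u,u'$, the law of $w$ is symmetric. Using $\cosh a\cosh a'\le\cosh(a+a')$ for $a,a'\ge0$, we obtain

$$\chi:=\mathbb E_0(\mathbb E_u\Lambda_{iu})^2\le\mathbb E\cosh(4Tw)=\Big(1+\frac{\cosh(4T/\beta)-1}{p}\Big)^{\beta}.$$

Since $|w|\le1$ and $\cosh a-1\le(e^a-1)^2/2$ for $a\ge0$,

$$\log\chi\le\min\Big\{4T,\ \frac{\beta}{2p}\big(e^{4T/\beta}-1\big)^2\Big\}.\tag{12}$$

*Step 3: the testing bound.* Let $\Lambda$ be the average of $\Lambda_{iu}$ over $i$ and $u$. For $i\ne i'$, integrating out the two candidates gives $\mathbb E_0\Lambda_{iu}\Lambda_{i'u'}=1$. Thus

$$\mathbb E_0\Lambda^2=1+(\chi-1)/n'.$$

Consider a procedure with error at most $\delta$, and the event that it reports some order other than one. This event has probability at most $\delta$ under the null and at least $1-\delta$ under the mixture. Cauchy–Schwarz gives $\mathbb E_0\Lambda^2\ge(1-\delta)^2/\delta$. As $\delta\le1/4$,

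$$\chi\ge1+\frac{5n'}{16\delta}\ge1+\frac{e^\tau}{10}\ge e^{\tau/10}.$$

The first bound in (12) now gives $T\ge\tau/40$. The second gives

$$T\ge\frac\beta4\log\Big(1+\frac{\sqrt{n\tau/20}}{\beta}\Big)\ge\frac{b}{40}\log\Big(1+\frac{\sqrt{n\tau}}{b}\Big),$$

where the last step uses $b/2\le\beta\le b$ and concavity of the logarithm. Hence $T\ge\psi/80$. $\square$
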